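\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\parskip 1ex

\title{Lower Bounds for Step-by-Step Simulations\\ on a PRAM with Static Memory Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A PRAM with $n$ processors and $m\ge n$ memory cells, a constant fraction of them faulty from the start, is to simulate step by step a fault-free PRAM with $n$ processors and $\Omega(m)$ cells.
Cells and local memories hold $\cO(\log m)$ bits, and each processor simulates $\cO(1)$ processors.
Chlebus, G{\k a}sieniec and Pelc gave a deterministic simulation with slowdown $\cO(\log m)$.
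We prove that it is optimal on the EREW PRAM when $m$ is polynomial in~$n$: every simulation, even a randomized one with unlimited preprocessing, then has slowdown $\Omega(\log n)$.
Concurrent access does not give constant slowdown either.
On the CRCW PRAM, deterministic simulations have slowdown $\Omega\bigl(\frac{\log (m/n)}{\log\log m}+\log\log\log n\bigr)$.
Randomized ones have slowdown $\Omega(\log^* n)$, which matches the upper bound of G{\k a}sieniec and Indyk.
\end{abstract}

\section{Introduction}

Static memory faults look harmless.
They can all be located before a computation begins, and a constant fraction of the memory remains usable.
One may hope that, after enough preparation, the machine could run within a constant factor of its fault-free speed.
The difficulty is that a processor has to find the cell that stands for a given virtual address, and any directory that would help is stored in the same faulty memory.

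Chlebus, G{\k a}sieniec and Pelc~\cite{CGP} solved this problem deterministically, for every variant of the PRAM, with slowdown $\cO(\log m)$ on a machine with $n$ processors and $m$ cells.
Their main case is the exclusive-read exclusive-write (EREW) machine.
We show that in this case, for $m$ polynomial in $n$, the logarithm is necessary.
We also show that no variant of the PRAM admits constant slowdown.

\noindent
{\bf Overview of the results.}
We consider simulations of the kind given in~\cite{CGP}.
They provide $\Omega(m)$ virtual cells, and assign $\cO(1)$ simulated processors to a processor.
They work step by step, so the addresses to be read in a step are presented when that step begins.
Cells and local memories have $\cO(\log m)$ bits.
There is no restriction on preprocessing, on the instruction set, or on how the virtual memory is encoded.
The bounds hold already when the faulty cells are chosen at random and all the processors are operational.

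\noindent
{\sc Exclusive access:}
\begin{quote}
For $m$ polynomial in $n$, every deterministic or randomized EREW simulation has slowdown $\Omega(\log n)$ (Theorem~\ref{t-erew}).
Together with~\cite{CGP}, this determines the optimal slowdown to be $\Theta(\log n)$.
A step in which just $\sqrt n$ processors read distinct random addresses is already hard.
For arbitrary $m\ge n$, deterministic simulations have slowdown $\Omega(\log n+\log m/\log\log m)$ (Corollary~\ref{cor}).

The reason is as follows.
In time $\gamma\log n$, for a small constant $\gamma$, exclusivity confines a typical request to a small region of the machine, which cannot store much about the faults.
To leave this region, a processor has to guess an operational cell.
Exclusivity also reserves each cell, in each round, for the guesses made for essentially one virtual address.
So an average address is allowed $\cO(1)$ guesses per round, and for many addresses all the guesses fail.
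\end{quote}

\noindent
{\sc Concurrent access:}
\begin{quote}
On the concurrent-read concurrent-write (CRCW) machine, every deterministic simulation has slowdown $\Omega(\log(m/n)/\log\log m)$ (Theorem~\ref{t-large}).
For $m\ge n^{1+\Omega(1)}$, the bound of~\cite{CGP} is thus within a factor $\cO(\log\log m)$ of the deterministic optimum on every variant.
For all $m\ge n$, the slowdown is $\Omega(\log\log\log n)$ for deterministic simulations and $\Omega(\log^*n)$ for randomized ones (Theorem~\ref{t-small}).
We do not determine the deterministic CRCW slowdown, and the gap is wide when $m$ is close to~$n$.
\end{quote}

\noindent
{\bf Related work.}
Chlebus, Gambin and Indyk~\cite{CGI94} introduced PRAMs with faulty memory.
For static faults they gave two randomized CRCW simulations, one with logarithmic slowdown, and one with constant slowdown but a logarithmic factor more processors.
Indyk~\cite{Indyk} developed simulations based on word-level operations.
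G{\k a}sieniec and Indyk~\cite{GI} obtained work-optimal randomized simulations, with logarithmic slowdown on the EREW PRAM and slowdown $\cO(\log^*n)$ on the CRCW PRAM.
Our randomized lower bounds have these two orders of growth, and our deterministic CRCW bound exceeds the second.
Distributed-memory machines with faulty cells were treated in~\cite{CGI96}.

We know of no earlier superconstant lower bound on the slowdown caused by static memory faults.
The lower bound of Kanellakis and Shvartsman~\cite{KS} for \emph{Write-All} uses processors that crash during the computation.
Coding for memories with defects, begun by Kuznetsov and Tsybakov~\cite{KT}, addresses how much can be stored, whereas our concern is the time to retrieve one item.

Several of our tools come from lower bounds for fault-free machines.
Cook, Dwork and Reischuk~\cite{CDR} bounded the sensitivity of exclusive-write computations.
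Lemma~\ref{l-owners} applies such a bound, obtained by the degree method of Dietzfelbinger, Kuty{\l}owski and Reischuk~\cite{DKR} and a theorem of Nisan and Szegedy~\cite{NS}.
Forcing a collision between two computations that have not noticed each other is familiar from EREW lower bounds for compaction, see Fich et al.~\cite{FKKLR} and MacKenzie~\cite{MacEW}.
The adversary of Theorem~\ref{t-small} selects independent sets as in~\cite{FMRW}, and its randomized version follows MacKenzie's random adversary~\cite{MacRA}.
Lemma~\ref{l-cover} is proved by Marton's coupling method~\cite{Marton}.
We apply it to a random set exposed in independent portions, a device also used for the sunflower lemma~\cite{ALWZ}.

Section~\ref{model} fixes the model.
Section~\ref{exclusive} treats exclusive access, and Section~\ref{concurrent}, which can be read independently of it, treats concurrent access.

\section{Model of Computation}
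\label{model}

Fix constants $0<f\le 1/2$ and $0<\delta\le 1$, and an integer constant $\kappa\ge1$.
Other constants may depend on these.
The function $\log$ has base~$2$, and $[N]=\{1,\ldots,N\}$.

The simulator has $n$ processors and $m\ge n$ cells.
A number $w\ge\log m$ bounds both the number of bits in a cell and the number of bits in the whole state of a processor.
A set $F$ of cells is faulty.
Processors and operational cells are called {\em components}.

Computation proceeds in {\em rounds}, and {\em time $s$} is the end of round~$s$.
In a round, a processor may access one cell, and may offer a value to be written there.
Both are determined by its state.
It receives the old content of the cell, or the reply ``faulty'', and then changes its state.
An operational cell that receives offers stores the one made by the processor of smallest index.
The functions that govern a processor are arbitrary.
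They may depend on $n$, $m$, its index and the round, but not on~$F$.
Together they form the {\em access algorithm}.
A step of an EREW or CREW PRAM, or of a common, arbitrary or priority CRCW PRAM, takes at most two rounds.

The simulated machine has $n$ processors, called {\em clients}, and $N=\lceil\delta m\rceil$ virtual cells, whose numbers are called {\em addresses}.
It suffices to store one bit $y_v$ at each address~$v$.
A {\em configuration\/} consists of the states of all components and of an assignment of a {\em host\/} processor to each client, with at most $\kappa$ clients per host.

A read step is given by a {\em request vector\/} $x$, in which client $i$ is either idle or requests an address~$x_i$.
At time $0$ the requests are placed in the states of their hosts.
After $t$ rounds, the host of $i$ computes an {\em answer\/} for $i$ from its state.
The answer is {\em wrong\/} if it differs from $y_{x_i}$.

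In a {\em random environment\/} $(F,y)$, each cell is faulty with probability $f$ and each bit $y_v$ is uniform, all independently.
Each of our theorems fixes an access algorithm with few rounds, and says that, in almost every environment, {\em every\/} configuration permitted by the model gives a wrong answer on some request vector.
The configuration may depend on $F$ and $y$ in any way.
In particular, it may be the one that a simulation reaches after preprocessing and writing $y$ to the virtual memory.
Since $|F|\le 2fm$ with probability $1-o(1)$, this bounds the slowdown of deterministic simulations that tolerate any fixed positive fraction of faults.

A randomized simulation uses coins independent of $F$, $y$ and $x$.
As usual, on an EREW PRAM it has to respect exclusivity for all outcomes of the coins.
Fixing the coins and stopping the read step after $t$ rounds gives an access algorithm and a configuration.
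Theorems~\ref{t-erew} and~\ref{t-small}(b) provide a wrong answer on almost all request vectors.
By averaging, there are then fixed $F$, $y$ and $x$, with $|F|\le 2fm$, for which the step is completed correctly within $t$ rounds with probability $o(1)$.
So these two bounds apply also to the expected slowdown, and to simulations with bounded error.

\section{Exclusive Access}
\label{exclusive}

In this section $w\le n^{1/4}$, and $n$ is sufficiently large.
Let $r=\lfloor\sqrt n\rfloor$.
A request vector is {\em legal\/} if the clients $1,\ldots,r$ request distinct addresses and the others are idle.
A configuration is {\em exclusive\/} if on no legal vector do two processors access the same operational cell in the same round.
Concurrent access to faulty cells is allowed.

Fix an access algorithm with $t=\lfloor\gamma\log n\rfloor$ rounds, and put
\[
K=2\kappa^2 4^t ,\qquad d=8t/\delta\ .
\]
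The constant $\gamma>0$ is so small that
\begin{equation}
\label{small}
\max\{K,\ t,\ f^{-d}\}\le n^{1/100}\ .
\end{equation}

The argument has four stages.
In the first three, we fix $F$, an exclusive configuration, and a legal vector~$x$.
Let $V$ be the set of $N-r$ addresses not requested in~$x$.
For $i\in[r]$ and $v\in V$, let $x[i,v]$ be the legal vector obtained by changing the request of $i$ to~$v$.

\noindent
{\bf Stage 1:} Each client is given a region of the machine.

A processor and an operational cell are {\em partners\/} in a round if the former accesses the latter.
By exclusivity, a component has at most one partner in a round.
The {\em history\/} of a component at time $0$ is its name together with the requests it hosts.
Its history at time $s$ is the pair formed by its own history at time $s-1$ and that of its partner in round $s$, or a blank if there is no partner.
A history determines the state, and includes all the earlier histories of the component.

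Let $D_s(i,v)$ be the set of components whose histories at time $s$ differ between the executions on $x$ and on $x[i,v]$.
The set $D_0(i,v)$ consists of the host of~$i$.

\begin{lemma}
\label{l-spread}
{\rm (a)} The set $D_s(i,v)$ consists of the members of $D_{s-1}(i,v)$ and their partners in round $s$ of the two executions. Hence $|D_s(i,v)|\le 3^s$.

{\rm (b)} If $z\in D_s(i,v)$ has a partner in round $s$ on $x[i,v]$, then this partner is in $D_s(i,v)$.

{\rm (c)} Let $i\ne j$ and $v\ne u$, and let $D_s(i,v)$ and $D_s(j,u)$ be disjoint.
If both changes are made to $x$, then every component outside $D_s(j,u)$ has the same history at time $s$ as on $x[i,v]$, and symmetrically.
\end{lemma}

\begin{proof}
(a) A history includes the partner's history, which names the partner.
So all the listed components are in $D_s(i,v)$.
A processor outside $D_{s-1}(i,v)$ makes the same access in both executions.
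Therefore an unlisted component has either no partner in both, or the same partner with the same history.

(b) If $z$ or its partner is in $D_{s-1}(i,v)$, apply~(a).
Otherwise they are partners in both executions, with unchanged histories, contrary to $z\in D_s(i,v)$.

(c) Write $A_q=D_q(i,v)$ and $B_q=D_q(j,u)$.
Call the executions on $x[i,v]$, on $x[j,u]$, and with both changes the first, the second and the joint one.
We prove both assertions for $q\le s$ by induction, the case $q=0$ being clear.
Let $z\notin B_q$.

Suppose that $z$ has a partner $z'$ in round $q$ of the first execution.
If $z$ or $z'$ is in $A_{q-1}$, then $z'\in A_q$, so $z'\notin B_{q-1}$.
Otherwise they are also partners on $x$, and again $z'\notin B_{q-1}$, because $z\notin B_q$.
Thus $z$ and $z'$ enter round $q$ of the joint execution with the same histories as in the first, and are partners there too.

Suppose that $z$ has no partner in round $q$ of the first execution.
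If $z$ is a processor, it has none in the joint one.
If $z$ is a cell, its partner in the joint execution would have to be in $B_{q-1}$, and so outside $A_{q-1}$.
That processor would access $z$ in the second execution as well, contrary to $z\notin B_q$.
\end{proof}

The {\em region\/} of client $i$ at time $s$ is
\[
R_s(i)=\{z:\ z\in D_s(i,v)\text{ for more than $K$ addresses }v\in V\}\ .
\]
Since $|V|>K$, the set $R_0(i)$ consists of the host of~$i$.
By Lemma~\ref{l-spread}(a), the set $R_s(i)$ contains the members of $R_{s-1}(i)$ and their partners in round $s$ on~$x$.

\begin{lemma}
\label{l-owners}
Every component belongs to $R_t(i)$ for at most $K$ clients~$i$.
\end{lemma}

\begin{proof}
Suppose that $z$ is in the regions of distinct clients $i_0,\ldots,i_K$.
Choose greedily distinct $v_0,\ldots,v_K\in V$ with $z\in D_t(i_k,v_k)$ for all~$k$.
For $a\in\{0,1\}^{K+1}$, change the request of $i_k$ to $v_k$ whenever $a_k=1$.
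All the resulting vectors are legal.

We claim that the indicator of a given component having a given history at time $s$ is a real polynomial in $a$ of degree at most $\kappa2^s$.
At time $0$ it depends on at most $\kappa$ variables.
For the inductive step, consider a history that can occur.
If it records a partner in round $s$, its indicator is the product of two indicators for time $s-1$.
If it is a processor's history with no partner, its indicator equals one for time $s-1$.
If it is a cell's history with no partner, its indicator is $I\cdot(1-\sum I')$.
Here $I$ indicates the cell's previous history, and $I'$ ranges over the indicators of processor histories at time $s-1$ that prescribe an access to this cell.
This formula is valid because, by exclusivity, at most one $I'$ equals~$1$.
The claim follows.

The indicator of $z$ having at time $t$ the same history as on $x$ equals $1$ at $a=0$ and vanishes at all $K+1$ unit vectors.
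Nisan and Szegedy~\cite{NS} proved that a Boolean function of real degree $\Delta$ is sensitive to at most $2\Delta^2$ variables at any input.
Hence $K+1\le2(\kappa2^t)^2=K$, a contradiction.
\end{proof}

\noindent
{\bf Stage 2:} In each round, each cell is reserved for one address.

A pair $(i,v)$ {\em escapes through\/} an operational cell $c$ in round $s$ if the following hold:
\begin{enumerate}
\item $D_{s-1}(i,v)\subseteq R_{s-1}(i)$, and $c\notin R_s(i)$;
\item a processor in $D_{s-1}(i,v)$ accesses $c$ in round $s$ on $x[i,v]$.
\end{enumerate}

\begin{lemma}
\label{l-escape}
For every operational cell $c$ and round $s$ there is an address $v(c,s)$ such that at most $K^3$ pairs $(j,u)$ with $u\ne v(c,s)$ escape through $c$ in round~$s$.
\end{lemma}

\begin{proof}
We may assume that some pair $(i,v)$ escapes through $c$ in round $s$.
Put $v(c,s)=v$, and let $(j,u)$ be another such pair, with $u\ne v$.

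The sets $D_{s-1}(i,v)$ and $D_{s-1}(j,u)$ intersect.
This is clear if $j=i$.
If $j\ne i$ and they were disjoint, then, by Lemma~\ref{l-spread}(c), two processors would access $c$ in round $s$ on the legal vector with both changes.

As $D_{s-1}(j,u)\subseteq R_t(j)$, the region $R_t(j)$ contains one of the at most $K$ members of $D_{s-1}(i,v)$.
Lemma~\ref{l-owners} leaves at most $K^2$ possibilities for~$j$.
For each of them there are at most $K$ possibilities for $u$, because $c\in D_s(j,u)$ while $c\notin R_s(j)$.
\end{proof}

An address $u\in V$ is {\em exceptional\/} for $j$ if, for some $c$ and $s$, the pair $(j,u)$ escapes through $c$ in round $s$ and $u\ne v(c,s)$.
There are at most $K^3tm$ such pairs.
Also $\sum_i|R_t(i)|\le 2Km$, by Lemma~\ref{l-owners}.
Call a client $i\in[r]$ {\em light\/} if $|R_t(i)|\le 8Km/r$ and at most $4K^3tm/r$ addresses are exceptional for it.
At least $r/2$ clients are light.

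\noindent
{\bf Stage 3:} The executions are replayed from a short string.

The {\em sketch\/} of client $i$ lists $i$, its host, and the following for every $z\in R_t(i)$: the name of $z$, the least $s$ with $z\in R_s(i)$, and all the states and partners of $z$ in the execution on~$x$.
This takes $\cO(tw)$ bits per component.
By~\eqref{small} and $w\le n^{1/4}$, a light client has a sketch of at most $mn^{-1/5}$ bits, and has at most $mn^{-1/5}$ exceptional addresses.

Given a sketch and an address $v\in[N]$, the {\em replay\/} maintains a set $D$ of components with their states.
Initially $D$ contains only the host, in its listed state but with the request of $i$ set to~$v$.
Round $s$ is replayed as follows.
\begin{enumerate}
\item Every processor in $D$ computes its access. If the cell is outside $R_s(i)$, then the reply is taken to be ``faulty'', and we say that $v$ {\em guesses\/} this cell in round~$s$.
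\item The cells of $R_s(i)$ just accessed, and the listed partners in round $s$ of the old members of $D$, are added to~$D$. New members get their listed states at time $s-1$.
\item Round $s$ is carried out on the members of~$D$.
\end{enumerate}
Let $\hat y(v)$ be the answer for $i$ that the host gives at the end.

The replay uses only the sketch and the access algorithm.
We define it for an arbitrary string in place of a sketch, by letting it stop with answer $0$ if some data are missing or inconsistent.
The set $D$ at most triples in a round, so an address always guesses at most $3^t\le K$ cells.

\begin{lemma}
\label{l-replay}
Consider the replay from the sketch of $i$, for $v\in V$.
If all the cells guessed in rounds $1,\ldots,s$ are faulty, then at time $s$ we have $D=D_s(i,v)\subseteq R_s(i)$, and the members of $D$ have the same states as on $x[i,v]$.
\end{lemma}

\begin{proof}
This holds for $s=0$; assume it for $s-1$.
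Step~1 computes the true accesses of the processors in $D_{s-1}(i,v)$.
The guessed cells are faulty, so the partners of these processors are exactly the accessed cells of $R_s(i)$.
A processor outside $D_{s-1}(i,v)$ makes the same access as on $x$.
So if it accesses a cell of $D_{s-1}(i,v)$, it is the listed partner of that cell.

By Lemma~\ref{l-spread}(a), step~2 therefore produces $D_s(i,v)$, and all the added components lie in $R_s(i)$.
The new members are outside $D_{s-1}(i,v)$, so their listed states are correct.
By Lemma~\ref{l-spread}(b), step~3 needs no other component.
\end{proof}

\noindent
{\bf Stage 4:} A random environment defeats every short string.

A {\em witness\/} against a string is a set of addresses of one of two kinds:
\begin{enumerate}
\item a singleton $\{v\}$ such that all the cells guessed by $v$ are faulty and $\hat y(v)\ne y_v$;
\item a pair $\{u,v\}$ such that $u$ and $v$ guess the same operational cell in the same round, and all the cells they guess in earlier rounds are faulty.
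\end{enumerate}

\begin{lemma}
\label{l-witness}
With probability $1-o(1)$ over the environment, there are at least $mn^{-1/20}$ pairwise disjoint witnesses against each string of length at most $mn^{-1/5}$.
\end{lemma}

\begin{proof}
Fix a string.
Let $B_s(v)$ be the set of cells that $v$ guesses for the first time in round~$s$.
A cell is {\em popular\/} if more than $2Kt$ addresses guess it.
There are at most $N/(2t)$ popular cells.
Condition on their statuses, and delete the faulty popular cells from all the sets $B_s(v)$.

Start with a pool of all $N$ addresses, and do the following for $s=1,\ldots,t$.
While two addresses in the pool have intersecting sets $B_s$, remove them as a pair, and choose a cell in the intersection as their {\em meeting cell}.
After that, discard every address of the pool whose set $B_s$ contains a popular cell.
The sets $B_s$ in the pool are disjoint by then, so at most $N/(2t)$ addresses are discarded.

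The removed pairs, and the singletons left in the pool at the end, are called {\em units}.
They are disjoint and cover at least $N/2$ addresses, so there are at least $N/4$ of them.
For a unit $U$, let $C(U)$ be the union of the sets $B_s(v)$ such that $v\in U$ and $v$ is still in the pool after iteration~$s$.
It contains no popular cell.
It does not contain the meeting cell of $U$ either, because the sets $B_s(v)$ record first guesses.
A singleton $\{v\}$ is a witness if $C(\{v\})\subseteq F$ and $\hat y(v)\ne y_v$.
A pair $U$ is a witness if $C(U)\subseteq F$ and its meeting cell is operational.
The latter is already known if the meeting cell is popular.

The sets contributed by one iteration are disjoint, so $\sum_U|C(U)|\le mt$.
At most $mt/d\le N/8$ units have $|C(U)|>d$, and we keep only the others.
Let $C^+(U)$ be $C(U)$ together with the meeting cell of $U$, if there is one and it is not popular.
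Each set $C^+(U)$ has at most $2K$ cells, and each cell is in at most $2Kt$ of these sets.
So we can select greedily at least $N/(32K^2t)$ units with pairwise disjoint sets $C^+(U)$.

The selection depends only on the statuses of the popular cells.
The sufficient conditions above are therefore independent for the selected units, and each has probability at least $f^d/2$.
By~\eqref{small}, the expected number of those that hold is at least
\[
\frac{Nf^d}{64K^2t}\ \ge\ 2mn^{-1/20}\ .
\]
By the Chernoff bound, fewer than $mn^{-1/20}$ hold with probability at most $\exp(-mn^{-1/20}/4)$.
A union bound over at most $2^{mn^{-1/5}+1}$ strings completes the proof.
\end{proof}

\begin{theorem}
\label{t-erew}
There is a constant $\gamma=\gamma(f,\delta,\kappa)>0$ with the following property.
Let $n\le m$ and $\log m\le w\le n^{1/4}$, and fix an access algorithm with $\lfloor\gamma\log n\rfloor$ rounds.
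With probability $1-o(1)$ over the environment, as $n\to\infty$, every exclusive configuration gives a wrong answer on all but a fraction $\exp(-n^{1/3})$ of the legal request vectors.
\end{theorem}

\begin{proof}
Take an environment as in Lemma~\ref{l-witness}, an exclusive configuration, a legal vector $x$, and a light client~$i$.
There are at least $mn^{-1/20}$ disjoint witnesses against the sketch of $i$, and at most $r$ of them are not contained in~$V$.

If a pair $\{u,v\}\subseteq V$ is a witness, then, by Lemma~\ref{l-replay}, both $(i,u)$ and $(i,v)$ escape through the same cell in the same round.
One of $u$ and $v$ is then exceptional for $i$, so at most $mn^{-1/5}$ of our witnesses are such pairs.
At least $mn^{-1/20}/2$ witnesses remain, and they are singletons $\{v\}\subseteq V$.
For each of them, by Lemma~\ref{l-replay}, the answer for $i$ on $x[i,v]$ is $\hat y(v)\ne y_v$.

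Now let $x$ be a uniformly random legal vector, and let $Z$ be the number of wrong answers on it.
For fixed $i$ and uniform $v\in V$, the vector $x[i,v]$ is uniform too.
Every $x$ has at least $r/2$ light clients, and $|V|\le m$.
Hence
\[
\mathbb E Z=\sum_{i=1}^r\Pr_{x,v}\bigl[\text{the answer for $i$ on $x[i,v]$ is wrong}\bigr]\ \ge\ \frac r4\,n^{-1/20}\ .
\]

Changing one request to an unused address changes $Z$ by at most $\kappa3^t\le K$, by Lemma~\ref{l-spread}(a).
Two requests can be exchanged by three such changes.
Reveal $x_1,\ldots,x_r$ in order.
Given $x_1,\ldots,x_{j-1}$, the transposition of addresses $u$ and $v$ maps the completions with $x_j=u$ bijectively onto those with $x_j=v$, and changes $Z$ by at most $3K$.
So the conditional expectations of $Z$ form a martingale with differences at most $3K$.
Azuma's inequality and~\eqref{small} give
\[
\Pr[Z=0]\le\exp\Bigl(-\frac{(\mathbb EZ)^2}{18rK^2}\Bigr)\le\exp\Bigl(-\frac{rn^{-1/10}}{288K^2}\Bigr)\le\exp(-n^{1/3})\ ,
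\]
as required.
\end{proof}

When $m$ is polynomial in $n$ and $w=\cO(\log m)$, Theorem~\ref{t-erew} matches the slowdown $\cO(\log m)$ of~\cite{CGP}.

\section{Concurrent Access}
\label{concurrent}

In this section $w=\cO(\log m)$, and concurrent access is unrestricted.
A set of cells is {\em $p$-random\/} if it contains each cell independently with probability~$p$.
We first show that, with overwhelming probability, many requests avoid all the operational cells outside a small set.

\begin{lemma}
\label{l-cover}
Let $0<p\le1/2$, $b=\log(4/p)$, $k\ge1$ and $\ell>0$.
Let $(A(x))_{x\in Q}$ be a finite nonempty family of sets of at most $k$ cells each, and let $G$ be $p$-random.
With probability at least $1-2^{-\ell}$, there is a set $H$ of at most $\ell+kb$ cells such that $A(x)\subseteq G\cup H$ for at least a fraction $2^{-kb}$ of all $x\in Q$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the family of sets that contain $A(x)$ for at least a fraction $2^{-kb}$ of all $x\in Q$.
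For a $(p/2)$-random set, the expected fraction is at least $(p/2)^k\ge2\cdot2^{-kb}$.
So such a set is in $\mathcal S$ with probability at least $2^{-kb}$.
Let $\mathcal G$ be the family of sets $G$ for which the conclusion fails, and suppose that it has probability $\pi>0$.
Then $|S\setminus G|>\ell+kb$ for all $S\in\mathcal S$ and $G\in\mathcal G$.

Generate a $(p/2)$-random $S$ conditioned on $\mathcal S$, and a $p$-random $G$ conditioned on $\mathcal G$, cell by cell.
Let $a_c$ and $a'_c$ be the probabilities that $c\in S$ and that $c\in G$, each given the earlier decisions for the same set.
Decide both with one fresh uniform number from $[0,1]$, so that $c\in S\setminus G$ with conditional probability $\max\{a_c-a'_c,0\}$.

Let $\mathrm{KL}(a,q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$.
This is nonnegative, and for every real $\theta$ it satisfies the standard bound
\[
\mathrm{KL}(a,q)\ge\theta a-\ln(1-q+qe^\theta)\ge\theta a-q(e^\theta-1)\ .
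\]
Taking $\theta=\ln2$ for the first term below and $\theta=-\ln2$ for the second, we get
\[
\mathrm{KL}(a_c,p/2)+\mathrm{KL}(a'_c,p)\ \ge\ \max\{a_c-a'_c,0\}\cdot\ln2\ .
\]
Sum over $c$ and take expectations.
By the chain rule for relative entropy, the left side becomes $\ln(1/\Pr[\mathcal S])+\ln(1/\pi)$.
Hence $\ell+kb<\mathbb E|S\setminus G|\le kb+\log(1/\pi)$, and so $\pi<2^{-\ell}$.
\end{proof}

Let $1\le t\le\log m$.
We generate $F$ as the union of independent $p$-random sets $F_1,\ldots,F_t$, where $(1-p)^t=1-f$.
Then $p\ge f/t$, and $b=\log(4/p)\le\log(4t/f)$.

An {\em interpretation\/} is a rule, fixed before the environment is drawn, for reading binary strings.
Given a string $\alpha$, a number $s<t$ and the sets $F_1,\ldots,F_s$, it may specify a family $(A(x))_{x\in Q}$.
Given $\alpha$ and $F_1,\ldots,F_t$, it may specify a set $W\subseteq[N]$ and a {\em prediction\/} $\hat y:W\to\{0,1\}$.
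Put $\ell(\alpha)=2|\alpha|+w$.

\begin{lemma}
\label{l-generic}
Fix an interpretation.
With probability $1-o(1)$, the following hold for all $\alpha$ and all $s<t$.

{\rm (a)} If the specified sets $A(x)$ have at most $k$ cells each, where $k\ge1$, then there is a set $H$ of at most $\ell(\alpha)+kb$ cells such that $A(x)\subseteq F_{s+1}\cup H$ for at least a fraction $2^{-kb}$ of all $x\in Q$.

{\rm (b)} If $|W|\ge8\ell(\alpha)$, then $\hat y(v)\ne y_v$ for at least a quarter of all $v\in W$.
\end{lemma}

\begin{proof}
In (a) it suffices to consider the least admissible~$k$.
The set $F_{s+1}$ is independent of the family, so Lemma~\ref{l-cover} bounds the probability of failure, for fixed $\alpha$ and $s$, by $2^{-\ell(\alpha)}$.
The data $y$ are independent of the prediction, so Hoeffding's inequality bounds the probability that (b) fails by $e^{-|W|/8}\le2^{-\ell(\alpha)}$.
The total is at most $(t+1)\sum_\alpha2^{-\ell(\alpha)}\le2(t+1)/m$.
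\end{proof}

\noindent
{\bf Large memory.}
The first argument treats the whole machine as a single reader.
The number of operational cells that this reader can be sure to find grows by a factor of only $\cO(w)$ per round.

\begin{theorem}
\label{t-large}
Let $w=\cO(\log m)$.
There is a constant $\gamma>0$ such that the following holds for every access algorithm with $t$ rounds, where
\[
1\le t\le\gamma\,\frac{\log(N/n)}{\log\log m}\ .
\]
With probability $1-o(1)$ over the environment, as $m\to\infty$, every configuration gives a wrong answer on some vector of $n$ distinct requests.
\end{theorem}

\begin{proof}
We have $N\ge2n$, so the set $Q_0$ of vectors of $n$ distinct requests has at least $(N/2)^n$ elements.
We use strings $\alpha_s$ that list the hosts, the initial states of all processors, and sets of cells $H_1,\ldots,H_s$, with the status and initial content of each of these cells.
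Let $Q_s$ consist of those $x\in Q_0$ on which, for every $q\le s$, all accesses of round $q$ go to $F_q\cup H_q$.

From $\alpha_s$ and $F_1,\ldots,F_s$ one can run the algorithm until an access violates this condition.
So they determine $Q_s$ and the first $s$ rounds on every $x\in Q_s$.
The interpretation is as follows.
For $s<t$, the set $A(x)$, for $x\in Q_s$, consists of the cells accessed in round $s+1$.
For $s=t$, the set $W$ consists of the addresses requested in vectors of $Q_t$, and $\hat y(v)$ is the answer given at the lexicographically first occurrence of~$v$.

Assume the conclusions of Lemma~\ref{l-generic}, and take any configuration.
It determines $\alpha_0$, of length $\cO(nw)$.
Given $\alpha_s$, let $H_{s+1}$ be the set provided by part~(a) with $k=n$.
Then $|Q_{s+1}|\ge2^{-nb}|Q_s|$.
We obtain $\alpha_{s+1}$ by appending $\cO(w)$ bits for each of at most $\ell(\alpha_s)+nb$ cells.
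Since $b\le w$, induction gives $\ell(\alpha_s)\le n(Cw)^{s+1}$ for a constant~$C$.

Finally, $|W|^n\ge|Q_t|$, so $|W|\ge2^{-bt}N/2$.
This is at least $8\ell(\alpha_t)$ whenever
\[
N/n\ \ge\ 16\cdot2^{bt}(Cw)^{t+1}=(\log m)^{\cO(t)}\ ,
\]
which holds for small~$\gamma$.
Part~(b) now provides a wrong answer.
\end{proof}

\begin{corollary}
\label{cor}
For $n\le m$ and $w=\cO(\log m)$, every deterministic EREW simulation in the model of Section~\ref{model} has slowdown $\Omega(\log n+\log m/\log\log m)$.
\end{corollary}

\begin{proof}
The requests in Theorem~\ref{t-large} are distinct, so it applies to EREW simulations.
It gives the second term when $N\ge n^2$.
Theorem~\ref{t-erew} gives the first term when $w\le n^{1/4}$.
For large $m$, at least one of these conditions holds.
If only one does, then the corresponding term dominates, up to a constant factor.
\end{proof}

\noindent
{\bf Memory of any size.}
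When $m=\cO(n)$, the local memories together can store all of $F$, and the preceding argument gives nothing.
Instead, we keep many clients apart, so that each of them has the help of only a few processors.

A {\em position of width $h$} at time $s$ consists of at least $n/h$ {\em live\/} clients and a fixed request for every other client.
Each live client $j$ has a set $X_j\subseteq[N]$, a {\em territory\/} $T_j$, and a string $\alpha_j$, with the following properties:
\begin{enumerate}
\item The territories are disjoint sets of at most $h$ components each, and $T_j$ contains the host of~$j$.
\item As the live requests range over $\prod_jX_j$, the state at time $s$ of a component of $T_j$ is a function of $x_j$ alone. The states of components outside the territories are constant.
\item The sets $X_j$ and $T_j$, and these functions, can be computed from $\alpha_j$ and $F_1,\ldots,F_s$.
\end{enumerate}
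The format of the strings is given by the construction below, and they are interpreted as follows.
For $s<t$ and $v\in X_j$, the set $A(v)$ consists of the cells accessed in round $s+1$ by the processors of $T_j$ when $x_j=v$.
For $s=t$, we take $W=X_j$, and $\hat y(v)$ is the answer for~$j$.
Assume the conclusions of Lemma~\ref{l-generic}, and fix a configuration.

Positions are built by one of two adversaries.
The {\em worst-case\/} adversary fixes a request $x_j$ by choosing any element of~$X_j$.
The {\em random\/} adversary works with a uniformly random $x\in[N]^n$, and fixes a request by revealing it.
Given all that it has revealed, the live requests will be independent and uniform in their sets~$X_j$.
When a request is fixed, its client ceases to be live and loses its territory.

At time $0$, one client of each host is live, and the other requests are fixed.
The territory is the host, $X_j=[N]$, and $\alpha_j$ lists $j$, its host, and the host's state without~$x_j$.
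This position has width $h_0=\max\{6,\kappa,\lceil b\rceil\}$.
A position of width $h$ at time $s$ is advanced by one round in three stages.

\noindent
{\bf Stage 1:} The accesses to operational cells are made constant.

For a live $j$, take the set $H$ given by Lemma~\ref{l-generic}(a) with $k=h$.
The {\em type\/} of $v\in X_j$ records which processors of $T_j$ access cells outside $F_{s+1}$, the cells they access, and which of them write.
The addresses with $A(v)\subseteq F_{s+1}\cup H$ have at most $(2|H|+1)^h$ types.
Call a type {\em large\/} if its share of $X_j$ is at least
\begin{equation}
\label{share}
2^{-hb-1}(2|H|+1)^{-h}\ .
\end{equation}
Large types cover at least a fraction $2^{-hb-1}$ of~$X_j$.

The worst-case adversary restricts each $X_j$ to one large type, and we put $g=h$.
The random adversary reveals the type of each live $x_j$.
It restricts $X_j$ to this type if the type is large, and fixes $x_j$ otherwise.
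For this adversary we put $g=h2^{hb+2}$.
In both cases at least $n/g$ clients stay live, except, in the second case, with probability at most $\exp(-n/(4g))$, by the Chernoff bound.

The accesses to operational cells in round $s+1$, and which of them are writes, no longer depend on the live requests.

\noindent
{\bf Stage 2:} The territories are separated.

Fix the request of every $j$ such that more than $2g$ processors access cells of~$T_j$.
At least $n/(2g)$ clients stay live.
Join two of them by an edge if a processor in the territory of one accesses a cell in the territory of the other.
Every subgraph has at most $h$ times as many edges as vertices, so the graph is $(2h+1)$-colorable.
Keep a largest color class live, and fix the other requests.
At least $n/(6gh)$ clients stay live.

\noindent
{\bf Stage 3:} New territories are formed.

The new territory of $j$ contains the processors of $T_j$ and the processors that access cells of~$T_j$.
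It also contains the operational cells whose winning writer is in $T_j$, and the cells of $T_j$ that nobody writes.
By Stage~2, these sets are disjoint and have at most $2h+2g\le6gh$ elements each.

The new state of a processor depends on its old state and on the reply it receives.
The new content of a cell is its old content, or depends on the old state of the winning writer.
So property~2 is preserved.
To preserve property~3, append to $\alpha_j$ the type, the new territory, the constant old states of the processors that join it, and the constant replies that processors of $T_j$ receive from cells outside $T_j\cup F_{s+1}$.
This takes $\cO(ghw)$ bits.
We have obtained a position of width $6gh$ at time $s+1$.

\begin{theorem}
\label{t-small}
Let $n\le m$ and $w=\cO(\log m)$, and fix an access algorithm with $t\ge1$ rounds.
The following hold with probability $1-o(1)$ over the environment, as $n\to\infty$.

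{\rm (a)} If $t\le\frac12\log\log\log n$, then every configuration gives a wrong answer on some request vector in $[N]^n$.

{\rm (b)} If $t\le\frac14\log^*n$, then every configuration gives a wrong answer on all but a fraction $o(1)$ of the request vectors in $[N]^n$.
\end{theorem}

\begin{proof}
Use the worst-case adversary for (a) and the random one for~(b).
Let $h_s$ be the width at time $s$, and note that $h_0=\cO(\log 2t)$.
In case (a) we have $h_{s+1}=6h_s^2$, so $6h_t=(6h_0)^{2^t}$.
In case (b), since $h_s\ge\max\{6,b\}$, we have
\[
h_{s+1}=24h_s^2\,2^{h_sb}\le2^{2^{h_s}}\ ,
\]
so $\log^*h_t\le\log^*h_0+2t$.
In both cases $h_t\le\sqrt{\log n}$ for large~$n$.
In particular $g\le\sqrt{\log n}$ throughout, so the random adversary completes all the rounds with probability $1-o(1)$.

All the strings have length $\cO(th_tw)=(\log m)^{\cO(1)}$, and hence all the sets $H$ have size $(\log m)^{\cO(1)}$.
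By~\eqref{share}, a client $j$ that is live at time $t$ has
\[
|X_j|\ \ge\ N(\log m)^{-\cO(th_t)}=m^{1-o(1)}\ \ge\ 8\ell(\alpha_j)\ .
\]
By Lemma~\ref{l-generic}(b), the answer for $j$ is wrong for at least a quarter of all $x_j\in X_j$.
This proves~(a).

In case (b), the live requests are independent and uniform in their sets, and the answer for a live client depends only on its own request.
So all these answers are correct with probability at most $(3/4)^{n/h_t}=o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALWZ}
R. Alweiss, S. Lovett, K. Wu, and J. Zhang.
Improved bounds for the sunflower lemma.
{\em Annals of Mathematics}, 194, 2021.

\bibitem{CGI94}
B. S. Chlebus, A. Gambin, and P. Indyk.
PRAM computations resilient to memory faults.
In {\em Proc. ESA}, LNCS 855, 1994.

\bibitem{CGI96}
B. S. Chlebus, A. Gambin, and P. Indyk.
Shared-memory simulations on a faulty-memory DMM.
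In {\em Proc. ICALP}, 1996.

\bibitem{CGP}
B. S. Chlebus, L. G{\k a}sieniec, and A. Pelc.
Deterministic computations on a PRAM with static processor and memory faults.
{\em Fundamenta Informaticae}, 55(3--4), 2003. Also arXiv:1801.00237.

\bibitem{CDR}
S. Cook, C. Dwork, and R. Reischuk.
Upper and lower time bounds for parallel random access machines without simultaneous writes.
{\em SIAM Journal on Computing}, 15, 1986.

\bibitem{DKR}
M. Dietzfelbinger, M. Kuty{\l}owski, and R. Reischuk.
Exact lower time bounds for computing Boolean functions on CREW PRAMs.
{\em Journal of Computer and System Sciences}, 48, 1994.

\bibitem{FKKLR}
F. Fich, M. Kowaluk, M. Kuty{\l}owski, K. Lory\'s, and P. Ragde.
Retrieval of scattered information by EREW, CREW, and CRCW PRAMs.
{\em Computational Complexity}, 5, 1995.

\bibitem{FMRW}
F. Fich, F. Meyer auf der Heide, P. Ragde, and A. Wigderson.
One, two, three \ldots\ infinity: lower bounds for parallel computation.
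In {\em Proc. STOC}, 1985.

\bibitem{GI}
L. G{\k a}sieniec and P. Indyk.
Efficient parallel computing with memory faults.
In {\em Proc. FCT}, LNCS 1279, 1997.

\bibitem{Indyk}
P. Indyk.
On word-level parallelism in fault-tolerant computing.
In {\em Proc. STACS}, 1996.

\bibitem{KS}
P. C. Kanellakis and A. A. Shvartsman.
Efficient parallel algorithms can be made robust.
{\em Distributed Computing}, 5, 1992.

\bibitem{KT}
A. V. Kuznetsov and B. S. Tsybakov.
Coding in a memory with defective cells.
{\em Problems of Information Transmission}, 10, 1974.

\bibitem{MacEW}
P. D. MacKenzie.
Lower bounds for randomized exclusive write PRAMs.
In {\em Proc. SPAA}, 1995.

\bibitem{MacRA}
P. D. MacKenzie.
The random adversary: a lower-bound technique for randomized parallel algorithms.
{\em SIAM Journal on Computing}, 26, 1997.

\bibitem{Marton}
K. Marton.
A simple proof of the blowing-up lemma.
{\em IEEE Transactions on Information Theory}, 32, 1986.

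\bibitem{NS}
N. Nisan and M. Szegedy.
On the degree of Boolean functions as real polynomials.
{\em Computational Complexity}, 4, 1994.

\end{thebibliography}

\end{document}
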